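# Unavoidable Torque Discontinuities on Flat Ground and a Square-Root Law for Contact-Stable Jerk Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whole-body controllers split a net contact wrench among the feet of a robot, and jerk controllers try to do so continuously. This paper determines how smooth the split can be for fixed rigid contacts with circular Coulomb cones. On a flat floor with uniform friction, a split that is continuous over all feasible wrenches exists if and only if the support polygon is a triangle or has all its vertices on one foot. In every other flat stance, a robot satisfying the usual rank condition has an infinitely differentiable feasible motion that no continuous joint torque can realise. We then quantify the remedy. If wrenches with contact margin below $\varepsilon$ are given up, the best ratio of force rate to wrench rate on a flat floor has order $\varepsilon^{-1/2}$. The lower bound holds even with preview. The upper bound is attained by an explicit six-variable parametrisation, and extends to uneven stances in general position that admit no self-stress. Some degenerate stances need order $\varepsilon^{-1}$. In the flat stances where continuity fails, the best memoryless split that covers every strictly feasible wrench has order $1/(\varepsilon\log(1/\varepsilon))$.

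## I. Introduction

The motion of a floating base robot determines the net wrench that its contacts must supply. When several feet touch the ground, the controller must also decide how they share it. This choice is commonly made by quadratic programming (QP) over friction pyramids [2], or by conic programming over the exact cones [3]. Gazar, Nava, Andrade Chavez and Pucci [1] count discontinuous torques among the main drawbacks of QP controllers. Their *jerk* controller acts on the rate of change of parametrised contact wrenches. Its parametrisation omits just under a tenth of the friction cone.

The continuity of force distribution is an old concern in legged locomotion [4]. Sufficient conditions for the regularity of an optimiser, and examples of irregular optimisers, are given in [5], [6]. These results do not say whether another controller could do better. Convex analysis gives two general facts. With fixed polyhedral cones, the admissible forces depend on the wrench in a Lipschitz way [7]. With arbitrary convex cones, the Lipschitz constant at distance $\varepsilon$ from infeasibility is $O(1/\varepsilon)$ [8]. It is also known, for instance in quantum inference, that selections from non-polyhedral convex sets can jump at the boundary [9].

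Logarithmic barriers give forces that are smooth in the interior of the feasible set. They are well established in grasping [10]–[12]. The derivative of such a force distribution is a weighted pseudoinverse. For polyhedral constraints this matrix is bounded uniformly in the weights [13], but that bound does not cover circular cones.

Two questions therefore remain: $i)$ can the whole friction cone be used with continuous torques? $ii)$ if not, how much torque rate does a given contact margin require?

This paper answers both on flat ground, and answers the second for an open class of uneven stances. Its contributions are: $a)$ a characterisation of the flat stances in which every controller must be discontinuous; $b)$ a lower bound of order $\varepsilon^{-1/2}$ on the force rate at margin $\varepsilon$; $c)$ a contact-stable parametrisation, and a force feedback law, that attain this order. The lower bounds use the limit surface viewpoint of [14]. The parametrisation is a central-path point in the sense of [11], [12], and the new ingredient is the estimate of its derivative.

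Section II fixes the model and states the problem. Section III establishes the discontinuities. Section IV presents the parametrisation and its optimality. Section V derives the control laws. The proofs are collected in the Appendix.

## II. Background

### A. Notation

- $c$ and $C$ are positive constants that may change from line to line. They depend only on the stance, and on the robot when torques are involved.
- $a\asymp b$ means $cb\le a\le Cb$. The number $\varepsilon>0$ is assumed small.
- For a planar vector $p=(a,b)$, we write $p^\perp=(-b,a)$.
- $A^\dagger$ is the Moore–Penrose pseudoinverse of $A$.

### B. Robot Modeling

A robot with configuration $q$, velocity $\nu$ and joint torques $\tau$, whose feet are at rest, satisfies

$$M\dot\nu+h=J^\top F+B\tau,\qquad J\dot\nu+\dot J\nu=0. \tag{1}$$

Here $M$ is the mass matrix, $h$ collects the Coriolis and gravity terms, and $B$ selects the joints. The vector $F$ lists the foot wrenches, which reduce to forces for point feet. The first six rows of (1) do not contain $\tau$, and they involve $F$ only through its resultant $w\in\mathbb R^6$. Eliminating $\dot\nu$ gives

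$$JM^{-1}(J^\top F-h)+\Lambda\tau+\dot J\nu=0,\qquad \Lambda:=JM^{-1}B. \tag{2}$$

Statements about torques assume that $\Lambda$ has full row rank near the configuration considered. Then $F$ is a smooth function of $(q,\nu,\tau)$, and every value of $F$ can be obtained. Torque limits are not imposed.

### C. Contact Stability Constraints

A *stance* consists of distinct points $p_1,\dots,p_N\in\mathbb R^3$, not all collinear, with unit normals $e_i$ and friction coefficients $\mu_i>0$. The points are partitioned into feet. A foot is a single point or the vertex set of a polygonal sole, whose vertex forces represent all pressure distributions on it [15]. With superscripts $n$ and $t$ for normal and tangential parts, the friction cones and their duals are

$$K_i=\{f_i:|f_i^t|\le\mu_if_i^n\},\qquad K_i^*=\{v_i:\mu_i|v_i^t|\le v_i^n\}.$$

Forces $f\in K:=\prod_iK_i$ are called *admissible*. Their foot wrenches are $F=\Sigma f$, with $\Sigma$ linear and onto. Their resultant is

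$$Af=\sum_iA_if_i:=\sum_i(f_i,\;p_i\times f_i).$$

A twist $y=(v,\omega)$ induces velocities $v_i=v+\omega\times p_i$, and $y\cdot Af=\sum_iv_i\cdot f_i$.

**Standing assumption.** Some twist has $v_i\in\operatorname{int}K_i^*$ for all $i$.

Equivalently, the stance admits no self-stress: no nonzero admissible forces have zero resultant. It follows that $|f|\le C|Af|$ on $K$, and that the feasible wrenches form a closed pointed cone $W:=AK$.

Let $e=(e_1,\dots,e_N)$ and $w_0=Ae$. The *margin* of a wrench is

$$m(w):=\max\{\lambda:\ w-\lambda w_0\in W\}.$$

It is the largest normal force that all contacts can hold in reserve. The function $m$ is concave and Lipschitz, and on $W$ it is comparable to the distance from $\partial W$. After normalising the load, we work on the convex sets

$$W_\varepsilon:=\{w:\ |w|\le1,\ m(w)\ge\varepsilon\}.$$

A stance is *flat* if its points lie in a horizontal plane, with vertical normals and a common coefficient $\mu$. An upward translation verifies the standing assumption. In a flat stance, a force at any point can be split linearly among the vertices of the support polygon, preserving admissibility and resultant. Deleting the other points thus leaves $W$ unchanged, and changes margins by a bounded factor.

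### D. Problem Statement

A *distribution* on a subset of $W$ is a map $\phi$ into $K$ with $A\phi(w)=w$. Its *gain* is its Lipschitz constant, which bounds $|\dot f|/|\dot w|$. We ask when some distribution on $W$ has continuous foot wrenches, and how fast

$$L(\varepsilon):=\inf\{\text{gain of }\phi:\ \phi\text{ is a distribution on }W_\varepsilon\}$$

grows as $\varepsilon\to0$.

Each lower bound on $L$ below exhibits two close wrenches whose admissible forces are far apart. It therefore applies to every force trajectory along the segment joining them, including those computed with memory or preview.

## III. Discontinuities on Flat Ground

An example shows the mechanism. Place four point feet at $(\pm a,\pm b)$, with unit load and centre of pressure at the origin. Opposite feet then carry equal loads, and only the share of each diagonal is free.

Against the planar velocity field $s(p)=t+\eta p^\perp$, with $t=(\cos\varphi,\sin\varphi)$ and $\eta\ne0$, friction can deliver a power of at most $\mu\sum_if_i^n|s(p_i)|$. For fixed $|p|$, the sum $|s(p)|+|s(-p)|$ increases strictly with $|t\cdot p|$. For small $\varphi>0$, the wrench of maximal power therefore needs the entire load on one diagonal. For small $\varphi<0$ it needs the other diagonal. As $(\varphi,\eta)\to0$, both wrenches tend to the same limit, which is straight braking at the friction limit.

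Call a flat stance *shared* if its support polygon has at least four vertices, not all on the same foot. The usual double support of a biped and the usual four-foot stance of a quadruped are shared.

**Theorem 1.** *In every shared flat stance, the following hold.*

1) *There are $w^\pm\in W_\varepsilon$ with $|w^+-w^-|\le C\sqrt\varepsilon$ such that all admissible $f^\pm$ with $Af^\pm=w^\pm$ satisfy*
$$|\Sigma f^+-\Sigma f^-|\ge c. \tag{3}$$
2) *Item 1) persists, with margin $\varepsilon/2$, if the points, normals and friction coefficients are perturbed by at most $c\varepsilon$.*
3) *No distribution on $W$ has continuous foot wrenches.*

The proof is in Appendix A. The jump in (3) does not shrink with $\varepsilon$. It is a jump between feet, so the actuators must produce it.

**Corollary 1.** *Consider a robot in a shared flat stance, with $\Lambda$ of full row rank.*

1) *There is a $C^\infty$ motion on an interval $[0,T]$, with positive margin for $t<T$, that bounded torques realise with admissible forces. Every torque that does so has infinite variation and no limit at $T$.*
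2) *There are motions with margin at least $\varepsilon$, and with $\nu,\dot\nu,\ddot\nu$ bounded independently of $\varepsilon$, that require $\sup|\dot\tau|\ge c\,\varepsilon^{-1/2}$.*

The proof is in Appendix B. Some inner approximation, such as the one made in [1], is thus necessary for a bounded torque rate. Refining a QP does not avoid the difficulty. Inscribed regular pyramids with $k$ sides generate all of $W_{C/k^2}$, so in a shared stance every distribution on their wrench cone has gain at least $ck$.

The next result identifies the scope of item 3).

**Proposition 1.**

1) *Every flat stance that is not shared has a distribution on $W$ with continuous foot wrenches.*
2) *Fix points and normals, with no three points collinear. For almost every $(\mu_1,\dots,\mu_N)$ satisfying the standing assumption, the minimum-norm distribution is continuous on $W$.*

The proof is in Appendix C. Generic variations of friction restore continuity. By item 2) of Theorem 1, however, variations of size $\delta$ still force a change of order one over a wrench distance $O(\sqrt\delta)$.

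## IV. A Contact-Stable Parametrisation of Optimal Order

Define the five-dimensional bounded convex set

$$Y:=\{y:\ v_i\in\operatorname{int}K_i^*\ \forall i,\ \ y\cdot w_0=1\}.$$

For $\xi=(y,\lambda)\in Y\times\mathbb R$ and $0<\varepsilon\le1$, set

$$f_i(\xi)=\lambda e_i+g_i,\qquad g_i:=\frac{\varepsilon}{N}\,\frac{v_i^ne_i-\mu_i^2v_i^t}{(v_i^n)^2-\mu_i^2|v_i^t|^2}. \tag{4}$$

There are six parameters, whatever the number of contacts.

**Lemma 1.** *For every stance, the parametrisation (4) has the following properties.*

1) *The map $\xi\mapsto w=Af(\xi)$ is a diffeomorphism from $Y\times\mathbb R$ onto $\mathbb R^6$.*
2) *One has $g_i\in\operatorname{int}K_i$ and $\lambda\ge m(w)-\varepsilon$.*

The proof is in Appendix D. Write $\phi_\varepsilon(w)$ for the forces (4) with resultant $w$. By Lemma 1, $\phi_\varepsilon$ is a smooth distribution on $W_\varepsilon$, and it loses at most $\varepsilon$ of the best possible margin.

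A stance is *regular* if:

- no three contact points are collinear;
- no line through two of them runs along the boundary of the cone at either point;
- no plane through three of them is tangent to the cone at one of the three.

The last two conditions exclude finitely many values of each $\mu_i$.

A *tipping edge* is a pair of contacts, say $1$ and $2$, with two properties. First, some nonzero twist has $v_1=v_2=0$ and $v_j\in K_j^*$ for all $j$. Second, $\pm(p_2-p_1)$ lie outside $K_1$ and $K_2$. The vertices of a flat stance form a regular stance with a tipping edge, and so do their small perturbations.

**Theorem 2.** *The following hold.*

1) *In every stance, $|\partial\phi_\varepsilon(w)|\le C/\varepsilon$ for $|w|\le2$.*
2) *In every regular stance, $|\partial\phi_\varepsilon(w)|\le C\varepsilon^{-1/2}$ for $|w|\le2$.*
3) *In every regular stance with a tipping edge, and in every flat stance,*
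$$L(\varepsilon)\asymp\varepsilon^{-1/2}.$$
4) *There is a three-contact stance, not regular, with $L(\varepsilon)\asymp\varepsilon^{-1}$.*

The proof is in Appendix E. In a flat stance, (4) is applied to the vertices of the support polygon.

The term $\lambda e_i$ is essential. It absorbs the spare margin, so that moving $w$ along $w_0$ leaves all the $g_i$ unchanged. A single distribution covering the whole interior of $W$ cannot achieve the same order.

**Theorem 3.** *Consider a shared flat stance. For a distribution $\phi$ on $\{|w|\le1,\ m(w)>0\}$, let $L_\phi(\varepsilon)\in[0,\infty]$ be its gain on $W_\varepsilon$. Then:*

1) *every such $\phi$ satisfies $\limsup_{\varepsilon\to0}\varepsilon\log(1/\varepsilon)L_\phi(\varepsilon)\ge c$;*
2) *some such $\phi$ satisfies $L_\phi(\varepsilon)\le C/(\varepsilon\log(1/\varepsilon))$.*

The proof is in Appendix F. Item 1) covers the minimum-norm conic program and the analytic centre. Along a sequence of margins, their gains are at least the square of the optimal gain, up to a logarithm.

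## V. Jerk Control

In this section $F$ is measured and $\dot\tau$ is the input, as in [1]. Differentiating (2) gives a $\dot\tau$ that imposes any desired $\dot F$.

### A. Arbitrary wrench-rate commands

Let the stance be regular or flat, and put $\phi(w):=\varepsilon e+\phi_{c\varepsilon}(w-\varepsilon w_0)$. In the flat case, $\phi_{c\varepsilon}$ is built on the vertices. For $c$ small, $\phi(w)-\varepsilon e\in K$ on $W_{2\varepsilon}$.

Let $u$ be the wrench rate requested by a momentum controller, and let $w$ be the resultant of the measured $F$. For $k>0$, choose

$$\dot F=\Sigma\,\partial\phi(w)\,u-k\tilde F,\qquad \tilde F:=F-\Sigma\phi(w). \tag{5}$$

Since $A\,\partial\phi$ is the identity and $\tilde F$ has zero resultant, (5) gives $\dot w=u$ and $\dot{\tilde F}=-k\tilde F$. Moreover $F=\Sigma(\phi(w)+\Sigma^\dagger\tilde F)$. Hence, if $|\tilde F(0)|\le c\varepsilon$, the foot wrenches stay admissible while $w\in W_{2\varepsilon}$, and

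$$|\dot F|\le C\varepsilon^{-1/2}|u|+k|\tilde F|.$$

The momentum loop is reproduced exactly, and $u$ need not be continuous.

### B. Smooth references

When the reference wrench has a bounded second derivative, regularity of the stance can be dropped.

**Proposition 2.** *Consider $C^{1,1}$ references $w_d:[0,\infty)\to W_\varepsilon$ with $|\ddot w_d|\le1$ almost everywhere.*

1) *In any stance, let $k=C\varepsilon^{-1/2}$ with $C$ large. There are admissible forces $f^*(t)$ with resultant $w_d+\dot w_d/k$. Start from admissible foot wrenches with $|w(0)|\le1$. Then the law $\dot F=k(\Sigma f^*-F)$ keeps $F$ admissible, makes $w-w_d$ decay at rate $k$, and satisfies $|\dot F|\le C\varepsilon^{-1/2}$.*
2) *In a shared flat stance, some periodic reference of this class requires $\sup|\dot F|\ge c\,\varepsilon^{-1/2}$ of every admissible realisation.*

The proof is in Appendix G. For smooth references, no stance has a worse order than an ordinary flat floor.

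## VI. Conclusions and Future Work

In a shared flat stance, discontinuous torques are a consequence of Coulomb friction and cannot be removed by changing the optimiser. Giving up a margin $\varepsilon$ restores smoothness. The required force rate then has order $\varepsilon^{-1/2}$, and the parametrisation (4) attains it.

These results concern operation near the contact limits. The constants depend on the stance and have not been optimised, and no experiments are reported. The lower bounds survive additional constraints such as torque limits, since these only remove admissible forces. The upper bounds are not proved under such constraints, or for changing contacts. The order of $L$ for each irregular, non-flat stance also remains to be classified.

## Appendix

### A. Proof of Theorem 1

**Proof of 1):** Some edge of the support polygon joins two different feet. After a change of frame and length unit, its ends are $p_1=(-1,0)$ and $p_2=(1,0)$, and all points $p_i=(a_i,b_i)$ have $b_i\ge0$. Call $i$ an *apex* if $b_i>0$. Fix $\bar p=(0,\bar b)$ with $\bar b>0$ so small that $\bar p$ is interior to $p_1p_2p_k$ for every apex $k$.

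Write $n_i=f_i^n$. We work with unit total load. Multiplying all wrenches by a small constant at the end gives $|w^\pm|\le1/2$ and only rescales $\varepsilon$.

*Step 1: supporting twists.* For $t=(1,\sigma)$ and small $\eta$, let $s_i=t+\eta p_i^\perp$. Taylor's formula gives

$$|s_i|=|t|+\eta\,\frac{t\cdot p_i^\perp}{|t|}+\frac{\eta^2}{2|t|^3}E_i(\sigma,\eta), \tag{6}$$

with $E_i$ smooth and $E_i(\sigma,0)=(a_i+\sigma b_i)^2$. Define

$$D_i=E_i-\tfrac{1-a_i}{2}E_1-\tfrac{1+a_i}{2}E_2,\qquad \rho_i=D_i/b_i,\qquad\rho=\max_i\rho_i,$$

where the last two definitions involve apexes only. Then $D_1=D_2=0$ and $D_i(\sigma,0)=(a_i+\sigma b_i)^2-1$. In particular, $D_i<0$ at points interior to the edge $p_1p_2$. Thus

$$\gamma_i:=\frac{\eta^2}{2|t|^3}(\rho b_i-D_i)\ge0\quad\text{for all }i.$$

By (6), $|s_i|+\gamma_i$ is an affine function of $p_i$. So the vectors $v_i=(-s_i,\ \mu(|s_i|+\gamma_i))$ come from a bounded twist $y$, and

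$$y\cdot Af\ge\mu\sum_i\gamma_in_i\qquad\forall f\in K. \tag{7}$$

Let $k$ attain the maximum $\rho$, and let $n$ be the barycentric coordinates of $\bar p$ in $p_1p_2p_k$. The admissible forces

$$\bar f_i=n_i\,(\mu s_i/|s_i|,\ 1) \tag{8}$$

then satisfy $y\cdot A\bar f=0$.

*Step 2: a change of apex.* Take $\eta=0$. The maximum $\rho$ is attained at a vertex of the polygon, because $(a+\sigma b)^2-1-rb$ is convex in $(a,b)$ for every $r$.

No vertex $k$ attains it for all $\sigma$. Indeed, a fourth vertex $j$ lies strictly beyond the line $p_1p_k$ or the line $p_2p_k$. Choosing $a_k+\sigma b_k=-1$ or $+1$, respectively, gives $\rho_k=0<\rho_j$.

Since $\mathbb R$ is connected, two distinct vertices $j,k$ attain the maximum $\rho_0$ at some $\sigma_0$. Put $x_i=a_i+\sigma_0b_i$. If $x_j=x_k$, then $b_j\ne b_k$, which forces $x_j^2=1$ and makes three vertices collinear. Hence $x_j\ne x_k$.

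Let $\mathcal A$ be the set of all apexes attaining $\rho_0$. Split it into nonempty sets $\mathcal A^+=\{x_i>\theta\}$ and $\mathcal A^-=\{x_i<\theta\}$. Take $\theta=0$ if $\rho_0\ge0$ and both signs of $x_i$ occur in $\mathcal A$. Otherwise take any $\theta$ that produces such a split.

*Step 3: two close wrenches.* Let $\rho^\pm=\max_{\mathcal A^\pm}\rho_i$. At $(\sigma_0,0)$ one has $\partial_\sigma\rho_i=2x_i$. Nearby, therefore, $\rho=\max(\rho^+,\rho^-)$, and $\rho^+-\rho^-$ increases in $\sigma$ with slope at least $c$. This difference vanishes at some $\sigma_\eta=\sigma_0+O(\eta)$.

Let $y^\pm$ and $\bar f^\pm$ be given by Step 1 at $\sigma^\pm=\sigma_\eta\pm\eta^2$. At these values,

$$\gamma_i\ge c\eta^4\qquad\text{for }i\notin I^\pm:=\{1,2\}\cup\mathcal A^\pm. \tag{9}$$

The wrenches $A\bar f^\pm$ have the same load and centre of pressure. Up to $O(\eta^2)$, the vector $s_i/|s_i|$ is affine in $p_i$. So the horizontal force of (8) is

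$$\mu\,\frac{t+\eta\bar p^\perp}{|t+\eta\bar p^\perp|}+O(\eta^2).$$

Its yaw moment is $\mu\sum_in_i\,\partial_\eta|s_i|$. Since $\sum_in_iE_i(\sigma,0)=1+\bar b\rho_k(\sigma,0)=1+\bar b\rho_0+O(\eta)$, this moment equals

$$\mu\left(\frac{t\cdot\bar p^\perp}{|t|}+\frac{\eta(1+\bar b\rho_0)}{|t|^3}\right)+O(\eta^2).$$

The displayed main terms do not depend on $k$, and $\sigma^+-\sigma^-=2\eta^2$. Hence $|A\bar f^+-A\bar f^-|\le C\eta^2$. Both wrenches are also within $C\eta$ of a fixed wrench $w_*$.

*Step 4: the feet must change.* Let $P^\pm$ be the set of nonnegative load vectors supported on $I^\pm$, with total one and centre $\bar p$. Suppose that $n^\pm\in P^\pm$ give each foot the same load and first moments. Then, on each foot,

$$\sum_i(n_i^+-n_i^-)\,\pi(p_i)=0 \tag{10}$$

for every affine $\pi$. All loaded points satisfy $x^2=1+\rho_0b$, so (10) also holds for quadratic polynomials in $x$.

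A foot contains at most one of $p_1,p_2$. Put $x_0=1$ if it contains $p_2$, and $x_0=-1$ otherwise. There are three cases.

- The $x_i$ with $i\in\mathcal A$ lie in one component of $\mathbb R\setminus\{\pm1\}$. Then $\pi=(x-x_0)(x-\theta)$ has opposite strict signs on $\mathcal A^+$ and $\mathcal A^-$. By (10), all apex loads vanish, contradicting $\bar b>0$.
- $\rho_0>0$ and both signs occur. Then $\pi=x-x_0$ gives the same contradiction.
- $\rho_0=0$, so that $x_i=\pm1$ on $\mathcal A^\pm$. Using $\pi=x+1$ on the feet without $p_2$ shows that all apex load of $n^+$ is on the foot of $p_2$. Likewise, all apex load of $n^-$ is on the foot of $p_1$. Using $\pi=b$ on the foot of $p_2$ now gives $\bar b=0$, a contradiction.

Loads and first moments are fixed linear functions of the foot wrenches. By compactness, (3) therefore holds whenever the loads of $f^\pm$ satisfy the conditions defining $P^\pm$ up to a small fixed error.

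*Step 5: conclusion.* Set $w^\pm=A\bar f^\pm+\varepsilon w_0$ and $\eta^4=\Gamma\varepsilon$. These wrenches have margin at least $\varepsilon$, and $y^\pm\cdot w^\pm\le C\varepsilon$. By (7) and (9), admissible forces with resultant $w^\pm$ put a load of at most $C/\Gamma$ outside $I^\pm$. Their total load and centre are within $C\varepsilon$ of $1$ and $\bar p$. For a large fixed $\Gamma$, Step 4 gives (3). Step 3 gives

$$|w^+-w^-|\le C\sqrt\varepsilon,\qquad|w^\pm-w_*|\le C\varepsilon^{1/4}. \tag{11}$$

**Proof of 2):** Under a perturbation of size $\delta$, linear maps within $O(\delta)$ of the identity carry the original cones and normals to the new ones. In effect, $A$ and $\Sigma$ change by $O(\delta)$. A correction of size $O(\delta)$ to $\bar f^\pm+\varepsilon e$ restores the resultant $w^\pm$, so the margin is at least $\varepsilon/2$ when $\delta\le c\varepsilon$. Conversely, admissible forces with perturbed resultant $w^\pm$ have unperturbed resultant $w^\pm+O(\delta)$. Step 5 applies to them as well.

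**Proof of 3):** A continuous map is uniformly continuous on the compact set $W\cap\{|w|\le1\}$. This contradicts 1). ∎

### B. Proof of Corollary 1

Given a smooth bounded $w(t)$, impose $F=\Sigma A^\dagger w(t)$ through (2), ignoring the cones and starting at rest. This produces a smooth motion for a time that depends only on the bound on $w$. The foot wrenches compatible with this motion are exactly those with resultant $w(t)$, and the joint rows of (1) give their torques. Admissible choices give bounded torques.

**Proof of 1):** Take $\varepsilon_j=\exp(-j)$ for $j\ge j_0$, with $j_0$ large. Let $w(t)$ visit the corresponding $w_j^+,w_j^-,w_{j+1}^+,\dots$ along straight segments. Give the two segments of index $j$ a duration $j^{-2}$, and use a fixed smooth profile that is constant near its ends.

By (11), the $r$-th derivative of $w$ on these segments is $O(j^{2r}\exp(-j/4))$. So $w$ extends smoothly to the finite final time $T$. By (3), every admissible $F$ oscillates by at least $c$ infinitely often near $T$. Since $F$ is a smooth function of $(q,\nu,\tau)$, the torque oscillates by a fixed amount as well.

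**Proof of 2):** Move from $w^-$ to $w^+$ at unit speed. Then $\nu,\dot\nu,\ddot\nu$ are uniformly bounded. Within a time $C\sqrt\varepsilon$, the vector $F$ changes by at least $c$, and hence so does $\tau$. ∎

### C. Proof of Proposition 1

Let $\mathcal F(w)=\{f\in K:Af=w\}$. This set-valued map is locally bounded and has a closed graph. Its minimum-norm element is therefore continuous wherever $\mathcal F$ is lower semicontinuous. Lower semicontinuity holds where $\mathcal F(w)$ is a single point. It also holds on $\operatorname{int}W$, because there $\mathcal F(w)\cap\operatorname{int}K$ is dense in $\mathcal F(w)$.

Consider a regular stance and $w\in\partial W$. Some $y\ne0$ has $v_i\in K_i^*$ for all $i$ and $y\cdot w=0$. Every $f\in\mathcal F(w)$ has $v_i\cdot f_i=0$. So if $v_i\ne0$, then $f_i$ is zero or lies on a fixed generator.

Suppose first that $v_1=v_2=0$. By regularity, the other $v_j$ are interior to $K_j^*$. Hence $\mathcal F(w)$ is a point, or a segment along the squeezing force between $p_1$ and $p_2$. That direction is not a generator, so a relative interior point $f^\circ$ of the segment has $f_1^\circ$ and $f_2^\circ$ interior to their cones.

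Let $w^k\to w$ and $f^k\in\mathcal F(w^k)$. Then $f_j^k\to0$ for $j\ge3$. The remaining wrench lies in the range of $(A_1,A_2)$ and tends to $w$. It can thus be supplied by forces tending to $(f_1^\circ,f_2^\circ)$. This proves lower semicontinuity at $w$.

It remains to show that $\mathcal F(w)$ is a single point when at most one $v_i$ vanishes.

**Proof of 1):** If all vertices are on one foot, let that foot carry the whole wrench. If the polygon is a triangle, use its three vertices. Their normal loads are determined by $w$. This determines at least two of the forces, and force balance determines the third.

**Proof of 2):** Almost every choice of coefficients gives a regular stance. Fix disjoint index sets $S,T$ with $|T|\le1$. On the twists with $v_i=0$ for $i\in T$ and $v_i^t\ne0$ for $i\in S$, consider the map

$$y\mapsto(v_i^n/|v_i^t|)_{i\in S}.$$

By Sard's theorem, almost every $(\mu_i)$ gives a regular value of all these finitely many maps. At such a value, the differential of the $i$-th component is $A_i\ell_i/|v_i^t|$, where $\ell_i=e_i-\mu_iv_i^t/|v_i^t|$ is the generator orthogonal to $v_i$. So the wrenches $A_i\ell_i$, $i\in S$, are independent modulo the wrenches of the contact in $T$. This gives uniqueness. ∎

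### D. Proof of Lemma 1

**Proof of 1):** The set $Y$ is nonempty by the standing assumption. It is bounded because $\sum_iv_i^n=1$ and $A^\top$ is injective. On $Y$, consider

$$y\cdot w-\frac{\varepsilon}{2N}\sum_i\log\big((v_i^n)^2-\mu_i^2|v_i^t|^2\big).$$

This function has a positive definite Hessian and tends to infinity at the boundary. It has a unique critical point, which is smooth in $w$ by the implicit function theorem. The Lagrange condition for this point is $w-Ag=\lambda w_0$, that is, $w=Af(\xi)$.

**Proof of 2):** The inequality $\mu_i|v_i^t|<v_i^n$ gives $g_i\in\operatorname{int}K_i$. Also $v_i\cdot g_i=\varepsilon/N$, so $y\cdot w=\lambda+\varepsilon$. Finally $y\cdot w\ge m(w)$, because $y$ is nonnegative on $W$ and $y\cdot w_0=1$. ∎

### E. Proof of Theorem 2

For items 1) and 2), divide tangential forces by $\mu_i$ and multiply tangential velocities by $\mu_i$. This preserves their pairing, changes norms by constants, and makes every cone right-angled.

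Each $g_i$ can then be written as $\alpha_i\ell_i+\beta_ir_i$, with $\alpha_i\ge\beta_i>0$ and with $\ell_i,r_i$ orthonormal generators. Complete them to an orthonormal frame $(\ell_i,o_i,r_i)$. The plane $T_i=\operatorname{span}(\ell_i,o_i)$ is tangent to the cone.

The map $v_i\mapsto g_i$ in (4) is now an involution. In this frame the cone has the quadratic form $2x_\ell x_r-x_o^2$. Inverting (4) and differentiating gives

$$v_i=\frac{\varepsilon}{2N}\Big(\frac{\ell_i}{\alpha_i}+\frac{r_i}{\beta_i}\Big),\qquad \dot v_i=-\frac{\varepsilon}{2N}H_i\dot g_i, \tag{12}$$

where

$$H_i=\operatorname{diag}\big(\alpha_i^{-2},\ (\alpha_i\beta_i)^{-1},\ \beta_i^{-2}\big).$$

Let $|w|\le2$ and $|\dot w|\le1$. Both $y$ and $\lambda=y\cdot w-\varepsilon$ are bounded, and $|g|\le C|Ag|$. Therefore

$$c\varepsilon\le\beta_i\le\alpha_i\le C,\qquad\beta_i\asymp\varepsilon/|v_i|. \tag{13}$$

Put $\|z\|^2=\sum_iz_i^\top H_iz_i$. Since $\dot y\cdot w_0=0$, (12) yields

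$$\sum_iz_i^\top H_i\dot g_i=0\quad\text{whenever }Az\in\mathbb Rw_0. \tag{14}$$

So $\dot g$ minimises $\|z\|$ subject to $Az\in\dot w+\mathbb Rw_0$.

**Proof of 1):** Comparison with $z=A^\dagger\dot w$ gives $\|\dot g\|\le C/\varepsilon$, and hence $|\dot g|\le C/\varepsilon$. By (12), $|v_i\cdot\dot g_i|\le C\varepsilon\|\dot g\|\le C$. Thus

$$|\dot\lambda|=\Big|y\cdot\dot w-\sum_iv_i\cdot\dot g_i\Big|\le C. \tag{15}$$

**Proof of 2):** *Step 1: three contacts.* Take any three contacts, labelled $1,2,3$, and any tangent planes $T_i$ of their cones. Suppose that $y\in\overline Y$ has $v_i\perp T_i$ for $i=1,2,3$. We claim that

$$A_1T_1+A_2T_2+A_3T_3+\mathbb Rw_0=\mathbb R^6,\qquad(v_1,v_2)\ne0. \tag{16}$$

The claim is unaffected by the rescaling, so we check it in the original coordinates. Let $\hat r_i$ be normal to $T_i$. A twist annihilating all three $A_iT_i$ has velocities $\theta_i\hat r_i$, and it is determined by $\theta\in\mathbb R^3$. Rigidity of the three edges gives

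$$(\theta_i\hat r_i-\theta_j\hat r_j)\cdot(p_i-p_j)=0.$$

Column $i$ of this $3\times3$ system vanishes in the row of the opposite edge. It is nonzero, since $T_i$ is not the plane of the triangle. Three such columns cannot all be parallel, so the system has rank at least two. The annihilator is therefore spanned by $y$. As $y\cdot w_0=1$, the first part of (16) follows.

If $v_1=v_2=0$, then $v_3$ is a nonzero normal to the triangle. Then $T_3$ is the plane of the triangle, which regularity excludes. This proves (16).

By compactness, there is a constant $\Gamma$ such that (16) holds uniformly whenever each $v_i$ has a projection on $T_i$ of size at most $1/\Gamma$. Here "uniformly" means that the sum has a bounded right inverse, and that $|v_1|+|v_2|\ge c$.

*Step 2: the weighted norm.* Relabel so that $\alpha_1\ge\alpha_2\ge\dots\ge\alpha_N$, and put $\alpha=\alpha_3$. We claim that

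$$\|\dot g\|\le C(\alpha\varepsilon)^{-1/2}. \tag{17}$$

If $\alpha<\Gamma\varepsilon$, this follows from $\|\dot g\|\le C/\varepsilon$. Otherwise, (12) shows that Step 1 applies. It provides a bounded $z$, supported on contacts $1,2,3$, with $z_i\in T_i$ and $Az\in\dot w+\mathbb Rw_0$. On these planes, $H_i\le(\alpha_i\beta_i)^{-1}\le C/(\alpha\varepsilon)$. Minimality of $\dot g$ gives (17).

*Step 3: reduction to one unknown.* For $i\ge3$, (17) gives

$$|\dot g_i|\le\alpha_i\|\dot g\|\le C\sqrt{\alpha/\varepsilon}.$$

With (15), it follows that $|A_1\dot g_1+A_2\dot g_2|\le C\sqrt{\alpha/\varepsilon}$. The kernel of $(A_1,A_2)$ is spanned by the squeezing force $(d_1,d_2)$ along $p_1p_2$. Hence

$$\dot g_i=\kappa d_i+z_i,\qquad|z_i|\le C\sqrt{\alpha/\varepsilon}\qquad(i=1,2). \tag{18}$$

By regularity, the component of $d_i$ orthogonal to $\ell_i$ has size at least $c$. It remains to bound $\kappa$.

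*Step 4: the case $\alpha\ge\Gamma\varepsilon$.* By Step 1, $|v_i|\ge c$ for $i=1$ or $i=2$. For this $i$, (13) gives $\beta_i\le C\varepsilon$. The component of $\dot g_i$ orthogonal to $\ell_i$ is then at most

$$\sqrt{\alpha_i\beta_i}\,\|\dot g\|\le C\alpha^{-1/2}\le C\varepsilon^{-1/2}.$$

Comparing with (18) yields $|\kappa|\le C\varepsilon^{-1/2}$.

*Step 5: the case $\alpha<\Gamma\varepsilon$.* Now $|z_i|\le C$ in (18). Put $Q_i=d_i^\top H_id_i$, so that $Q_i\ge c/(\alpha_i\beta_i)$. Then

$$|H_id_i|\le\beta_i^{-1}\sqrt{Q_i}\le C\sqrt{\alpha_i/\beta_i}\;Q_i\le C\varepsilon^{-1/2}Q_i.$$

Applying (14) to the squeezing force gives

$$\kappa(Q_1+Q_2)=-z_1^\top H_1d_1-z_2^\top H_2d_2.$$

Again $|\kappa|\le C\varepsilon^{-1/2}$. In both cases, $|\dot g+\dot\lambda e|\le C\varepsilon^{-1/2}$.

**Proof of 3):** The upper bound is item 2). Flat stances reduce to their vertices by Section II-C. So consider a regular stance with a tipping edge, and put $d=p_2-p_1$. By homogeneity, it suffices to construct bounded wrenches.

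The tipping twist has $v_j\in\operatorname{int}K_j^*$ for $j\ge3$. Let $\bar f$ be supported on contacts $1,2$, and let $f\in K$ satisfy $Af=A\bar f+\varepsilon w_0$. Pairing with the twist gives $f_j=O(\varepsilon)$ for $j\ge3$. Therefore

$$(f_1,f_2)=\bar f+\kappa(d,-d)+O(\varepsilon) \tag{19}$$

for some $\kappa$.

Since $\pm d\notin K_i$, the complement of $d$ for the quadratic form of $K_i$ is spanned by two generators $\ell_i,\ell_i'$. After scaling them,

$$K_i=\{x\ell_i+zd+x'\ell_i':\ xx'\ge z^2,\ x,x'\ge0\}.$$

Take

$$\bar f^+=(\ell_1+sd+s^2\ell_1',\ \ell_2),\qquad\bar f^-=(\ell_1,\ \ell_2+sd+s^2\ell_2').$$

Their resultants differ by $O(s^2)$. In (19), the cone constraint at contact $2$ for $\bar f^+$, and at contact $1$ for $\bar f^-$, gives $|\kappa|\le C\sqrt\varepsilon$. Choose $s^2=\Gamma\varepsilon$ with $\Gamma$ large. The wrenches $A\bar f^\pm+\varepsilon w_0$ are then $O(\varepsilon)$ apart, while their admissible forces are at least $\sqrt\varepsilon$ apart.

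**Proof of 4):** Take vertical normals and

$$p_1=0,\quad p_2=d=(1,0,1),\quad p_3=(0,1,0),\qquad\mu_1=\mu_2=1,\quad\mu_3=\tfrac12.$$

Rotation about $p_1p_2$ gives $v_3=(-1,0,1)\in\operatorname{int}K_3^*$, so (19) holds. With $o=(0,2,0)$ and $\ell'=(-1,0,1)$,

$$K_1=K_2=\{xd+zo+x'\ell':\ xx'\ge z^2,\ x,x'\ge0\}.$$

Let $\bar f^+=(d+so+s^2\ell',\ 2d+so+\tfrac12s^2\ell')$, and obtain $\bar f^-$ by exchanging the two forces. The resultants differ by $O(s^2)$. In (19), the two cone constraints give $|\kappa|\le C\varepsilon/s^2$. With $s^2=\Gamma\varepsilon$ and $\Gamma$ large, wrenches $O(\varepsilon)$ apart need forces at least $c$ apart. Item 1) gives the matching upper bound. ∎

### F. Proof of Theorem 3

**Proof of 1):** Shift each of the wrenches $w^\pm$ of Theorem 1 by $(\sqrt\varepsilon-\varepsilon)w_0$, and join the shifted points by a segment. Following $\phi$ along the resulting path from $w^-$ to $w^+$ gives

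$$c\le\int_\varepsilon^{\sqrt\varepsilon}L_\phi(s)\,ds+\sqrt\varepsilon\,L_\phi(\sqrt\varepsilon).$$

If $L_\phi(s)\le\kappa/(s\log(1/s))$ for all small $s$, the right side is at most $\kappa(\log2+o(1))$. Hence $\kappa\ge c$.

**Proof of 2):** Work with the vertices of the polygon. Let $R(w)=\log(C_0/m(w))$, with $C_0\ge1$ so large that $R\ge1$. Let $\chi$ be a smooth probability density supported in $[1,3/2]$, and set

$$\phi(w)=\int\phi_{\exp(-s)}(w)\,\chi\!\Big(\frac{s}{R(w)}\Big)\frac{ds}{R(w)}.$$

On the support of the integrand, $\exp(-s)\le m(w)$. So $\phi(w)$ is an average of bounded admissible forces with resultant $w$.

By Theorem 2, differentiating these forces contributes at most $Cm^{-3/4}$. Differentiating the weight contributes at most $C|\nabla R|/R\le C/(mR)$, almost everywhere. The second bound dominates. Since $W_\varepsilon$ is convex, the claim follows. ∎

### G. Proof of Proposition 2

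**Proof of 1):** The wrench $w_d(t)+\dot w_d(t)/k$ is within $1/(2k^2)$ of $w_d(t+1/k)\in W_\varepsilon$. For $k^2\ge C/\varepsilon$ its margin is at least $\varepsilon/2$, so $\phi_{\varepsilon/2}$ supplies a bounded continuous $f^*$.

The solution $F(t)$ is a convex combination of $F(0)$ and past values of $\Sigma f^*$. It is therefore admissible and bounded, and $|\dot F|\le Ck$. Taking resultants gives $\frac{d}{dt}(w-w_d)=-k(w-w_d)$.

**Proof of 2):** We use the notation of Appendix A. For an apex $k$, let $Z_k\subset\mathbb R^3$ be the set of horizontal forces and yaw moments available with the barycentric loads of $\bar p$ in $p_1p_2p_k$. Its support function at $\zeta=(t,\eta)\in\mathbb R^3$ is

$$h_k(\zeta)=\mu\sum_in_i|s_i|,\qquad s_i=t+\eta p_i^\perp.$$

Its second derivative in a direction $\zeta'=(t',\eta')$ is $\mu\sum_in_i(s_i\times s_i')^2/|s_i|^3$, where

$$s_i\times s_i'=t\times t'+(\eta't-\eta t')\cdot p_i.$$

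The three loaded points are not collinear. So this derivative is at least $r|\zeta\times\zeta'|^2/|\zeta|^3$, for some $r>0$ independent of $k$. Thus $h_k-r|\zeta|$ is convex on every line that avoids the sets $s_i=0$, and by continuity it is convex everywhere.

The symmetric body $Z=\operatorname{conv}\bigcup_kZ_k$ is consequently the Minkowski sum of a convex set and a ball of radius $r$. By (7), the tangential parts of $A\bar f^\pm$ lie on $\partial Z$.

Cut $Z$ by a plane through these two points and the origin. At a boundary point $x$ of the section, the outer unit normal of $Z$ has a component of at least $r/|x|$ in the plane. So the section is touched from inside at $x$ by a disc of radius at least $r^2/|x|\ge c$. Its boundary is therefore a closed convex $C^{1,1}$ curve with curvature at most $C$. The two points are joined along it by an arc of length at most $C\sqrt\varepsilon$.

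Traverse this curve at a small fixed speed, with unit load at $\bar p$. Add $\varepsilon w_0$ and rescale as in Appendix A. The resulting periodic reference has $|\ddot w_d|\le1$, and it visits $w^-$ and $w^+$ within a time $C\sqrt\varepsilon$. Inequality (3) completes the proof. ∎

## References

[1] A. Gazar, G. Nava, F. J. Andrade Chavez, and D. Pucci, "Jerk control of floating base systems with contact-stable parametrised force feedback," *IEEE Trans. Robot.*, vol. 37, 2021. arXiv:1907.11906.

[2] G. Nava, F. Romano, F. Nori, and D. Pucci, "Stability analysis and design of momentum-based controllers for humanoid robots," in *Proc. IEEE/RSJ IROS*, 2016.

[3] P. Wensing and D. Orin, "Generation of dynamic humanoid behaviors through task-space control with conic optimization," in *Proc. IEEE ICRA*, 2013.

[4] C. A. Klein and S. Kittivatcharapong, "Optimal force distribution for the legs of a walking machine with friction cone constraints," *IEEE Trans. Robot. Autom.*, vol. 6, 1990.

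[5] B. J. Morris, M. J. Powell, and A. D. Ames, "Continuity and smoothness properties of nonlinear optimization-based feedback controllers," in *Proc. IEEE CDC*, 2015.

[6] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," *Eur. J. Control*, vol. 81, 2025.

[7] D. W. Walkup and R. J.-B. Wets, "A Lipschitzian characterization of convex polyhedra," *Proc. Amer. Math. Soc.*, vol. 23, 1969.

[8] S. M. Robinson, "Regularity and stability for convex multivalued functions," *Math. Oper. Res.*, vol. 1, 1976.

[9] S. Weis and A. Knauf, "Entropy distance: New quantum phenomena," *J. Math. Phys.*, vol. 53, 2012.

[10] M. Buss, H. Hashimoto, and J. B. Moore, "Dextrous hand grasping force optimization," *IEEE Trans. Robot. Autom.*, vol. 12, 1996.

[11] L. Han, J. C. Trinkle, and Z. X. Li, "Grasp analysis as linear matrix inequality problems," *IEEE Trans. Robot. Autom.*, vol. 16, 2000.

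[12] S. P. Boyd and B. Wegbreit, "Fast computation of optimal contact forces," *IEEE Trans. Robot.*, vol. 23, 2007.

[13] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[14] S. Goyal, A. Ruina, and J. Papadopoulos, "Planar sliding with dry friction. Part 1. Limit surface and moment function," *Wear*, vol. 143, 1991.

[15] S. Caron, Q.-C. Pham, and Y. Nakamura, "Stability of surface contacts for humanoid robots: Closed-form formulae of the contact wrench cone for rectangular support areas," in *Proc. IEEE ICRA*, 2015.
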